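\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Classification of revolute robotic arms with flat inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine all serial arms with revolute joints whose inertia is flat, that is, constant in suitable coordinates. For these arms, this answers a question raised by Koditschek in 1985. The arms have a fixed base, any number of rigid links, and distinct consecutive axes, and they may carry geared rotors parallel to the joint axes. Five explicit design rules are necessary and sufficient, and the kinetic energy is then a constant quadratic form plus at most one cart--pendulum term. The same arms are obtained if the Coriolis terms are to be removed by a local factorization of the inverse inertia matrix, or by a bounded global change of momenta. Consequently, without counter-rotating rotors, no choice of counterweights makes an arm flat if it can orient its tool freely. With such rotors every kinematic structure can be made flat, and we find the least number needed. The obstruction extends to rotorless arms with prismatic joints, provided that the slides preceding the first revolute joint are parallel or perpendicular to its axis.
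\end{abstract}

\section{Introduction}

The main obstacle to controlling a robotic arm from position measurements is that the Coriolis and centrifugal forces are quadratic in the unmeasured velocities. A common response is to change coordinates. For instance, the saturated tracking controller of van der Veen, Borja, and Scherpen \cite{VBS} is derived from a port-Hamiltonian (pH) model after a partial linearization via change of coordinates (PLvCC). This step leaves a gyroscopic matrix that depends on the unmeasured momenta. That matrix appears in the desired dynamics of \cite{VBS}, whereas the implemented feedforward term is evaluated on the reference alone. No such mismatch arises in coordinates in which the inertia is constant. It is therefore natural to ask which arms have such coordinates, and whether a useful arm can be built to have them.

The question goes back to Koditschek \cite{KOD}, who introduced these coordinates and left open whether a large class of robots admits them. They exist exactly when the curvature tensor of the inertia metric vanishes \cite{SPO,BS}. Changes of momenta that remove the quadratic terms are studied in \cite{VOSS} and characterized through Killing vector fields in \cite{CM}. Particular mechanisms are tested in \cite{BEN}, and some examples are treated with additional states in \cite{OBRF}. These criteria decide the question for a given inertia matrix, but they do not say which arms satisfy them. In the design literature, \cite{YT,YA} distribute the link masses so as to simplify the inertia matrix in the \emph{joint} coordinates. In particular, \cite{YA} gives necessary conditions for a constant matrix and finds designs with two and three joints. We know of no classification of flat arms with an arbitrary number of joints.

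The main contribution of this work is such a classification, for fixed-base serial arms with revolute joints, rigid links, distinct consecutive axes, and optional rotors parallel to the joint axes. The curvature is a nonlinear expression in the inertia matrix, its inverse, and its first two derivatives, and we avoid computing it. The first joint generates a symmetry and the configuration space is a torus. By Bochner's theorem, flatness then forces a condition that is \emph{linear} in the inertia matrix, which we solve one harmonic at a time. The results differ from earlier work as follows.
\begin{itemize}
\item In place of the tests in \cite{KOD,SPO,BS}, we give the list of solutions. It covers all values of the parameters, with no genericity assumption.
\item Changes of momenta as in \cite{VOSS,CM} give no further revolute arms if they are global and bounded, or if they come from a factor of the inverse inertia matrix, as in \cite{VBS}. We do not classify the remaining local changes of momenta; see Remark \ref{rem:bounded}.
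\item Unlike \cite{YT,YA}, we allow arbitrary coordinates. We show that this gains at most one sinusoidal coupling term over a constant inertia matrix.
\item A flat revolute arm without counter-rotating rotors cannot orient its tool freely. Counter-rotation is a known balancing device \cite{WHD}, and we determine at which joints it is indispensable.
\end{itemize}

The paper is structured as follows. Section \ref{sec:prel} introduces the model and the problem. Section \ref{sec:class} proves the classification and treats prismatic joints. Section \ref{sec:app} applies the results to common architectures and to saturated tracking. Section \ref{sec:conc} lists what remains open.

\section{Preliminaries and problem formulation}\label{sec:prel}

This section describes the arms under study, defines three linearization properties, and recalls the geometric results that we use. We write $\partial_k$ for $\partial/\partial q_k$, and $\equiv$ for equality at all configurations.

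\subsection{pH representation of serial arms}

Consider an arm with $n\geq2$ revolute joints, described by
\begin{equation}\label{eq:ph}
\dot q=\frac{\partial H}{\partial p},\qquad \dot p=-\frac{\partial H}{\partial q}+u,\qquad H(q,p)=\tfrac12p^\top M^{-1}(q)p+V(q).
\end{equation}
Axis $k$ has unit direction $z_k$ and passes through a point $o_k$. Both are fixed in link $k-1$, where link $0$ is the base. Let $B_k$ be the body formed by links $k,\dots,n$, and let
\[
X_k(x):=z_k\times(x-o_k).
\]
The position $x\in\R^3$ of a particle satisfies $\partial_kx=X_k(x)$ if the particle belongs to $B_k$, and $\partial_kx=0$ otherwise. The inertia matrix is
\begin{equation}\label{eq:M}
M_{jk}=M_{kj}=\int_{B_k}X_j\cdot X_k\,dm+b_k\,z_j\cdot z_k+R_{jk},\qquad j\leq k,
\end{equation}
where the $b_k$ are real constants and $R$ is a constant symmetric matrix.

For a rotorless arm, $b_k=0$ and $R=0$. Suppose instead that link $k-1$ carries an axisymmetric rotor parallel to $z_k$, with axial inertia $\rho_k$ and relative speed $\gamma_k\dot q_k$. Its mass is counted in link $k-1$, and its spin adds
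\[
\tfrac12\rho_k\gamma_k^2\dot q_k^2+\rho_k\gamma_k\dot q_k\sum_{j<k}(z_j\cdot z_k)\dot q_j
\]
to the kinetic energy. This gives \eqref{eq:M} with $b_k=\gamma_k\rho_k$ and $R=\diag\{\gamma_k(\gamma_k-1)\rho_k\}$. The rotor is \emph{counter-rotating} if $b_k<0$. The usual simplified model, which keeps only the reflected inertia, has $b_k=0$ and is also covered.

\begin{assumption}\label{ass1}
The matrix $M(q)$ is positive definite for all $q$. Each link has positive mass, which is not concentrated on a line.
\end{assumption}

\begin{assumption}\label{ass2}
Consecutive joint axes are distinct lines.
\end{assumption}

The entries of $M$ are trigonometric polynomials that do not depend on $q_1$. Thus $M$ is an analytic Riemannian metric on the torus $\T^n$, and $\partial_1$ is a Killing field.

To describe the mass distribution of $B_k$, write $x-o_k=y+\eta z_k$ with $y\perp z_k$, and define
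\begin{equation}\label{eq:moments}
\begin{gathered}
I_k:=\int_{B_k}|y|^2dm,\qquad h_k:=\int_{B_k}y\,dm,\qquad d_k:=\int_{B_k}\eta\,y\,dm,\\
E_k:=\int_{B_k}yy^\top dm-\tfrac12I_k(\mathrm{Id}-z_kz_k^\top).
\end{gathered}
\end{equation}
Here $I_k>0$ is the axial inertia, $h_k$ the static unbalance, $d_k$ the couple unbalance, and $E_k$ the traceless part of the transverse second moment. Turning joint $k$ rotates them about $z_k$. Hence, as functions of $q_k$, $I_k$ is constant, $h_k$ and $d_k$ are first harmonics, and $E_k$ is a second harmonic. Their norms depend only on $q_{k+1},\dots,q_n$. Only $d_k$ depends on the choice of $o_k$, and it does not if $h_k\equiv0$.

\subsection{PLvCC and flatness}

Let $\Psi(q)$ be a smooth invertible matrix with columns $\Psi_i$, and let $\mathtt P:=\Psi^\top(q)p$. With $K$ the kinetic energy,
\[
\dot{\mathtt P}_i=\{\Psi_i^\top p,K\}+\Psi_i^\top\Big(u-\frac{\partial V}{\partial q}\Big).
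\]
The Poisson bracket is a quadratic form in $p$, and it vanishes exactly when $\Psi_i$ is a Killing field of $M$ \cite{CM}. We say that $\Psi$ \emph{removes the quadratic terms} if this holds for every $i$.

\begin{definition}[Linearization properties]\label{def}
We consider the following properties of an arm.
\begin{itemize}
\item[\textbf{L1}] On some nonempty open set there is a smooth map $\chi(q)\in\R^n$ with $M=D\chi^\top D\chi$. The arm is then called \emph{flat}.
\item[\textbf{L2}] On some nonempty open set there is a factor $\Psi\Psi^\top=M^{-1}$ that removes the quadratic terms.
\item[\textbf{L3}] There is a bounded $\Psi$, defined and invertible for all $q\in\R^n$, that removes the quadratic terms.
\end{itemize}
\end{definition}

Property \textbf{L1} is the one in \cite{KOD}. Property \textbf{L2} says that the gyroscopic force in the model of \cite{VBS} can be made zero. Property \textbf{L3} covers every change of momenta that is periodic in the joint angles.\\[0.1cm]
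\textbf{Problem setting.} Find all placements of the axes, mass distributions, and rotors for which \textbf{L1}, \textbf{L2}, or \textbf{L3} holds.

\subsection{Killing fields on a torus}

Lemma \ref{lem:classic} collects classical results. Items (i) and (ii) are due to Bochner \cite{BOC,PET}, and (iii) to Nomizu \cite{NOM}. Item (iv) follows from the Hodge theorem \cite{PET} and Moser's Harnack inequality \cite{MOS}.

\begin{lemma}\label{lem:classic}
Let $g$ be a smooth Riemannian metric on $\T^n$, also regarded as a periodic metric on $\R^n$.
\begin{itemize}
\item[\textbf{(i)}] Every Killing field $Y$ satisfies $\frac12\Delta|Y|^2=|\nabla Y|^2-\Ric(Y,Y)$. Hence, if $\Ric\leq0$, every Killing field on $\T^n$ is parallel, and the one-form $g(Y,\cdot)$ is closed.
\item[\textbf{(ii)}] If $\Ric\geq0$, then the curvature of $g$ vanishes.
\item[\textbf{(iii)}] If $g$ is analytic, every Killing field on a ball of $\R^n$ extends to an analytic Killing field on $\R^n$.
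\item[\textbf{(iv)}] There are harmonic functions $\chi_1,\dots,\chi_n$ on $\R^n$ such that each $\chi_i-q_i$ is periodic. Every bounded harmonic function on $\R^n$ is constant.
\end{itemize}
\end{lemma}

\section{Classification}\label{sec:class}

The argument has three parts. We first show that each property in Definition \ref{def} forces the momentum of the first joint, viewed as the one-form
\[
\xi:=\sum_{k}M_{1k}\,dq_k,
\]
to be closed. We then translate this into design rules. Finally, we compute $M$ under those rules and decide when it is flat. Assumptions \ref{ass1} and \ref{ass2} are in force until the end of Section \ref{sec:main}.

\subsection{The momentum of the first joint}

\begin{lemma}\label{lem:flat}
Each of \textbf{L1}, \textbf{L2}, and \textbf{L3} implies that the curvature of $M$ vanishes everywhere and that $d\xi=0$.
\end{lemma}

\begin{proof}
Under \textbf{L1} the curvature vanishes on an open set, and hence everywhere by analyticity.

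Under \textbf{L2} the $\Psi_i$ are orthonormal Killing fields on a ball. By Lemma \ref{lem:classic}(iii) they extend to $\R^n$, and by analyticity they remain orthonormal. Every tangent vector is therefore a value of a Killing field of constant length. Item (i) gives $\Ric\geq0$, and item (ii) gives zero curvature.

Under \textbf{L3}, take $\chi$ from item (iv). Killing fields commute with the Laplacian, so the entries of $D\chi\,\Psi$ are harmonic. They are bounded, hence constant. This constant matrix is invertible, since otherwise a nontrivial combination of the $\chi_i$ would be constant, although it is a nonzero linear function plus a periodic one. Thus $\chi$ gives local coordinates in which the $\Psi_i$ are independent constant fields. Since they are Killing fields, the metric has constant coefficients in these coordinates.

In all three cases, item (i) applied to $Y=\partial_1$ gives $d\xi=0$.
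\end{proof}

For $j\leq k$, set $v_{jk}:=X_j(o_k)$ and $\nu_{jk}:=z_j\times z_k$. These vectors do not depend on $q_k,\dots,q_n$. The next lemma holds for any choice of the points $o_k$ and does not use Assumption \ref{ass2}.

\begin{lemma}\label{lem:id}
For $j\leq k$,
\begin{equation}\label{eq:entries}
M_{jk}=R_{jk}+(I_k+b_k)\,z_j\cdot z_k+v_{jk}\cdot(z_k\times h_k)-z_j\cdot d_k .
\end{equation}
For $j<k$,
\begin{equation}\label{eq:dxi}
\partial_jM_{1k}-\partial_kM_{1j}=z_1\cdot W_{jk},\qquad \partial_kI_j=-z_j\cdot W_{jk},
\end{equation}
where $W_{jk}=W^0_{jk}+W^1_{jk}+W^2_{jk}$ and
\begin{equation}\label{eq:W}
\begin{aligned}
W^0_{jk}&=(I_k+b_k)\,\nu_{jk},\\
W^1_{jk}&=2\,v_{jk}\times(z_k\times h_k)+2(\nu_{jk}\cdot d_k)z_k\\
&=2(v_{jk}\cdot h_k+\nu_{jk}\cdot d_k)z_k-2(v_{jk}\cdot z_k)h_k,\\
W^2_{jk}&=2E_k\nu_{jk}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar x:=x-o_k=y+\eta z_k$, so that $X_j=v_{jk}+z_j\times\bar x$ and $X_k=z_k\times\bar x=z_k\times y$. Then
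\begin{align*}
X_j\cdot X_k&=v_{jk}\cdot(z_k\times y)+(z_j\cdot z_k)|y|^2-\eta\,z_j\cdot y,\\
X_j\times X_k&=v_{jk}\times(z_k\times y)+(\nu_{jk}\cdot y)(y+\eta z_k).
\end{align*}
Integrating the first identity over $B_k$ gives \eqref{eq:entries}. Integrating the second gives
\[
W_{jk}=2\int_{B_k}X_j\times X_k\,dm+b_k\nu_{jk}.
\]
Next, write
\[
M_{1k}=z_1\cdot\int_{B_1}(x-o_1)\times\partial_kx\,dm+b_k\,z_1\cdot z_k+R_{1k}.
\]
The second derivatives of $x$ cancel in $\partial_jM_{1k}-\partial_kM_{1j}$, while $\partial_jz_k=\nu_{jk}$ and $\partial_kz_j=0$. This proves the first formula in \eqref{eq:dxi}. The second follows from $z_j\cdot\nu_{jk}=0$ and from $\partial_k|X_j|^2=2X_j\cdot(z_j\times X_k)$ on $B_k$.
\end{proof}

The term $z_1\cdot W^l_{jk}$ is the harmonic of order $l$ in $q_k$ of $z_1\cdot W_{jk}$. Therefore, $d\xi=0$ is equivalent to
\begin{equation}\label{eq:key}
z_1\cdot W^l_{jk}\equiv0\qquad\text{for all }j<k\text{ and }l=0,1,2 .
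\end{equation}

\subsection{Design rules}

A \emph{group} is a maximal run of consecutive parallel axes. Changing the signs of some joint angles, we give all axes of a group the same direction. Let the first group be $1,\dots,r$ and the second $r+1,\dots,s$. If there is only one group, set $s=r=n$. Otherwise, let $\alpha\in(0,\pi)$ be the angle between $z_r$ and $z_{r+1}$, and let
\[
e:=(z_r\times z_{r+1})/\sin\alpha .
\]
This unit vector is fixed in link $r$. We also need an offset $a$ and an index $\kappa$.
\begin{itemize}
\item If axes 1 and 2 are parallel, set $a=0$ and $\kappa=1$.
\item If they are skew, place $o_1$ and $o_2$ on their common normal, define $a$ by $o_2-o_1=ae$, and set $\kappa=2$.
\item If they meet at a point $O$, set $a=0$ and let $\kappa$ be the largest index such that axes $1,\dots,\kappa$ pass through $O$. Take $o_1=\dots=o_\kappa=O$.
\end{itemize}
The numbers $r,s,\alpha,a,\kappa$ do not depend on the configuration. If there is a second group, put $\delta_k:=d_k-d_{k+1}$ for $r<k<s$, and $\delta_s:=d_s$. The design rules are the following.
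\begin{itemize}
\item[\textbf{R1}] $h_k\equiv0$ for $k>\kappa$.
\item[\textbf{R2}] $E_k\equiv0$ for $k>r$.
\item[\textbf{R3}] $d_k\equiv0$ and $I_k+b_k\equiv0$ for $k>s$.
\item[\textbf{R4}] $a\,z_k\times h_k\equiv\sin\alpha\cos\alpha\;d_k$ for $r<k\leq s$.
\item[\textbf{R5}] At most one of the vectors $\delta_k$, $r<k\leq s$, is not identically zero.
\end{itemize}

\begin{proposition}\label{pro:nec}
If $d\xi=0$, then \textbf{R1}--\textbf{R4} hold.
\end{proposition}

\begin{proof}
All quantities are analytic in $q$, so a product vanishes identically only if one factor does. Moreover,
\begin{equation}\label{eq:nu}
\nu_{jk}\not\equiv0\quad\text{if $j<k$ belong to different groups.}
\end{equation}
Indeed, turning the last joint before the group of $k$ moves $z_k$ on a circle and leaves $z_j$ fixed.

\emph{Step 1: the constant terms.} Let $k>s$. Turning joint $s$ rotates $\nu_{sk}$ in the plane orthogonal to $z_s$, on which $z_1$ has a nonzero projection. By \eqref{eq:nu}, $z_1\cdot\nu_{sk}\not\equiv0$. Hence \eqref{eq:key} with $l=0$ gives $I_k+b_k\equiv0$.

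\emph{Step 2: the second harmonics.} Let $k>r$, and fix $q_1,\dots,q_{k-1}$ so that $\nu:=\nu_{1k}\neq0$. Then $z_1\cdot E_k\nu$ is a nonzero multiple of the off-diagonal entry of $E_k$ in the orthogonal basis $(z_k\times\nu,\nu)$ of the plane orthogonal to $z_k$. A traceless symmetric $2\times2$ matrix that stays diagonal under all rotations is zero. This proves \textbf{R2}.

\emph{Step 3: the first harmonics in the first group.} Let $2\leq k\leq r$ and $j=k-1$. Then $\nu_{jk}=0$, and $v_{jk}$ is orthogonal to $z_k$ and nonzero by Assumption \ref{ass2}. Condition \eqref{eq:key} reads $v_{jk}\cdot h_k\equiv0$. Turning joint $k$ gives $h_k\equiv0$.

\emph{Step 4: the first harmonics in the second group.} Let $j\leq r<k\leq s$, and let $\Pi$ be the orthogonal projection onto the plane orthogonal to $z_1$. Since $z_1\times v_{jk}=-\Pi(o_k-o_j)$ and $\nu_{jk}=\sin\alpha\,e$, condition \eqref{eq:key} reads
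\begin{equation}\label{eq:second}
\Pi(o_k-o_j)\cdot(z_k\times h_k)\equiv\sin\alpha\cos\alpha\;e\cdot d_k .
\end{equation}
If $k\geq r+2$, vary $q_{k-1}$ with $q_{k-1}+q_k$ fixed. This translates $B_k$ along a circle of positive radius orthogonal to $z_k$, and leaves $h_k$, $d_k$, and $e$ unchanged. The circle has a chord parallel to $e$, and $\Pi e=e$. Subtracting \eqref{eq:second} at the ends of this chord gives $e\cdot(z_k\times h_k)\equiv0$, and thus $h_k\equiv0$.

If $k=r+1$ and $r\geq2$, subtract \eqref{eq:second} for $j=r-1$ and $j=r$ to get $\Pi(o_r-o_{r-1})\cdot(z_k\times h_k)\equiv0$. The first factor is nonzero, and we may choose $q_r$ so that it is parallel to $e$. Again $h_k\equiv0$.

In both cases, \eqref{eq:second} then gives $\cos\alpha\;d_k\equiv0$, which is \textbf{R4}. In the remaining case, $r=1$ and $k=2\leq\kappa$. Here $\Pi(o_2-o_1)=ae$, and turning joint 2 in \eqref{eq:second} gives \textbf{R4}.

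\emph{Step 5: the first harmonics in the later groups.} Let $k>s$ and $r<j<k$. Turning joint $r+1$ rotates $W^1_{jk}$ about $z_{r+1}$, which is not parallel to $z_1$. Hence \eqref{eq:key} forces $W^1_{jk}$ to be a multiple of $z_{r+1}$ at every configuration. Its component orthogonal to $z_k$ is $-2(v_{jk}\cdot z_k)h_k$. As $q_k$ varies, this component rotates but stays on a fixed line, so it is zero. Then $W^1_{jk}$ is a multiple of both $z_k$ and $z_{r+1}$, and it vanishes by \eqref{eq:nu}. Thus, for any choice of $o_k$,
\begin{equation}\label{eq:later}
(v_{jk}\cdot z_k)\,h_k\equiv0,\qquad v_{jk}\cdot h_k+\nu_{jk}\cdot d_k\equiv0,\qquad r<j<k .
\end{equation}
If $h_k\equiv0$, the second identity with $j=r+1$ and \eqref{eq:nu} give $d_k\equiv0$.

Suppose that $h_k\not\equiv0$. Then $v_{jk}\cdot z_k\equiv0$ for $r<j<k$, which means that axes $j$ and $k$ are always coplanar. Fix $q_1,\dots,q_{k-1}$ with $\nu_{r+1,k}\neq0$, and choose $o_k$ as the point where axes $r+1$ and $k$ then meet. For these angles $v_{r+1,k}=0$, so \eqref{eq:later} gives $d_k=0$ for all $q_k,\dots,q_n$. Hence $d_k\equiv0$. Turning joint $k$ in \eqref{eq:later} now shows that $v_{jk}\equiv0$ for $r<j<k$. In particular, $o_k$ does not move with $q_{r+1}$.

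For $j\leq r$, condition \eqref{eq:key} becomes $(z_1\times v_{jk})\cdot(z_k\times h_k)\equiv0$, so $z_1\times v_{jk}$ is a multiple of $z_k$. This vector does not depend on $q_{r+1}$, whereas the line spanned by $z_k$ does wherever $\nu_{r+1,k}\neq0$. Hence $z_1\times v_{jk}\equiv0$, and $v_{jk}\equiv0$ because $v_{jk}\perp z_1$. We conclude that axes $1,\dots,k$ all pass through $o_k$. Thus $k\leq\kappa$ and $o_k=O$, in agreement with the convention for $o_k$.

Steps 3--5 prove \textbf{R1}, and Steps 1 and 5 prove \textbf{R3}.
\end{proof}

\subsection{The inertia matrix under the design rules}

Define the angles
\[
\vartheta:=q_1+\dots+q_r,\qquad \theta_k:=q_{r+1}+\dots+q_k\quad(r<k\leq s).
\]

\begin{proposition}\label{pro:form}
Suppose that \textbf{R1}--\textbf{R4} hold. Then each $|\delta_k|$ is constant, and
\begin{equation}\label{eq:form}
\dot q^\top M\dot q=\dot q^\top\bar M\dot q+2\dot\vartheta\sum_{k=r+1}^{s}\mu_k\cos(\theta_k-\phi_k)\,\dot\theta_k,\qquad \mu_k=|\delta_k|\sin^3\alpha,
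\end{equation}
where $\bar M$ is a constant positive definite matrix and the $\phi_k$ are constants. The curvature of $M$ vanishes everywhere if and only if \textbf{R5} holds.
\end{proposition}

\begin{proof}
\emph{The axial inertias are constant.} By \eqref{eq:dxi}, it suffices to check that $z_j\cdot W_{jk}\equiv0$ for $j<k$. The vector $W^0_{jk}$ is orthogonal to $z_j$. The vector $W^2_{jk}$ vanishes, since $\nu_{jk}=0$ for $k\leq r$ and $E_k=0$ for $k>r$. The vector $W^1_{jk}$ vanishes if $j$ and $k$ both lie in the first group or both in the second, since then $k>\kappa$ and $\nu_{jk}=0$. It also vanishes if $k>s$, since then $d_k=0$, and either $h_k=0$ or $o_j=o_k=O$. Finally, for $j\leq r<k\leq s$, the required identity is \eqref{eq:second}, which follows from \textbf{R1} and \textbf{R4}.

\emph{The entries of $M$.} By the same observations, \eqref{eq:entries} shows that $M_{jk}=R_{jk}$ for $k>s$, and that $M_{jk}$ is constant within each of the first two groups. For $j\leq r<k\leq s$, we claim that
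\begin{equation}\label{eq:cross}
M_{jk}=\text{constant}-\sin^2\alpha\;z_1\cdot d_k .
\end{equation}
If $k>\kappa$, this holds because $h_k=0$ and $\cos\alpha\;d_k=0$. Otherwise $j=r=1$ and $k=2$. Then $v_{12}=a\,z_1\times e$ and $\sin\alpha\;z_1\times e=\cos\alpha\;z_1-z_2$. Hence \textbf{R4} gives $v_{12}\cdot(z_2\times h_2)=\cos^2\alpha\;z_1\cdot d_2$, and \eqref{eq:cross} follows.

\emph{Each $\delta_k$ is fixed in link $k$.} Let $r<k<s$. Then $h_l\equiv0$ for all $l>k$, so the center of mass of $B_{k+1}$ is fixed in link $k$. Let $y$ and $\eta$ refer to axis $k$, and let $y_*$ be the component of $o_{k+1}-o_k$ orthogonal to $z_k$. Using $h_{k+1}=0$, we get
\[
\delta_k=\int_{\text{link }k}\eta\,y\,dm+y_*\int_{B_{k+1}}\eta\,dm,
\]
which is fixed in link $k$. For $k=s$, take any $l>s$. The second moments of $B_l$ about $o_l$ do not depend on $q_l$, because $E_l=0$ and $d_l=0$. The same is true about $o_s$, because either $h_l=0$ or $o_l=o_s$. Thus $\delta_s=d_s$ is fixed in link $s$.

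Link $k$ is turned by $\theta_k$ about $z_k$ relative to link $r$, and $\delta_k\perp z_k$. Therefore $-\sin^2\alpha\;z_1\cdot\delta_k=\mu_k\cos(\theta_k-\phi_k)$ for some $\phi_k$. Substituting $d_k=\delta_k+\dots+\delta_s$ in \eqref{eq:cross} yields \eqref{eq:form}. The matrix $\bar M$ is the mean of $M$ over the torus, so it is positive definite.

\emph{The curvature.} Let $F:=\sum_k\mu_k\sin(\theta_k-\phi_k)$ and $w:=\bar M^{-1}\,\partial\vartheta/\partial q$. By \eqref{eq:form}, the map
\[
q\mapsto\big(q+wF(q),\,F(q)\big)
\]
is an isometric immersion of $M$ into $\R^{n+1}$ with the constant Lorentzian metric $\diag\{\bar M,-w^\top\bar Mw\}$. Its second derivatives are $\partial_i\partial_jF\cdot(w,1)$, and $(w,1)$ is never tangent to the image. Hence the second fundamental form is a nonzero multiple of the matrix $[\partial_i\partial_jF]$. By the Gauss equation, the curvature vanishes exactly where this matrix has rank at most one. The $\theta_k$ are linearly independent, so its rank is the number of $k$ with $\mu_k\sin(\theta_k-\phi_k)\neq0$. This number is at most one everywhere if and only if \textbf{R5} holds.
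\end{proof}

\subsection{Flat arms}\label{sec:main}

We can now state the main result.

\begin{proposition}\label{pro:main}
Consider a serial arm with $n\geq2$ revolute joints and inertia matrix \eqref{eq:M}, under Assumptions \ref{ass1} and \ref{ass2}. The following statements are equivalent.
\begin{itemize}
\item[\textbf{(i)}] One of the properties \textbf{L1}, \textbf{L2}, \textbf{L3} holds.
\item[\textbf{(ii)}] The rules \textbf{R1}--\textbf{R5} hold.
\item[\textbf{(iii)}] Either $M$ is constant, or there are constants $\bar M,\mu,\phi$ and one index $k$ in the second group such that
\begin{equation}\label{eq:normal}
\dot q^\top M\dot q=\dot q^\top\bar M\dot q+2\mu\cos(\theta_k-\phi)\,\dot\vartheta\,\dot\theta_k .
\end{equation}
\item[\textbf{(iv)}] There is a diffeomorphism $\chi$ of $\R^n$, with periodic Jacobian, such that $M=D\chi^\top D\chi$.
\end{itemize}
In this case, \textbf{L1}, \textbf{L2}, and \textbf{L3} all hold.
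\end{proposition}

\begin{proof}
Assume (i). Lemma \ref{lem:flat} and Proposition \ref{pro:nec} give zero curvature and \textbf{R1}--\textbf{R4}. Proposition \ref{pro:form} then gives \textbf{R5}. It also shows that (ii) implies (iii).

Assume (iii). If $M$ is constant, take $\chi=M^{1/2}q$. Otherwise, use the linear coordinates $(\bar q,\theta_k)$, where $\bar q$ collects the $q_j$ with $j\neq k$. In these coordinates the inertia matrix is
\[
\begin{bmatrix}G&m(\theta_k)\\ m^\top(\theta_k)&m_0\end{bmatrix},
\]
with $G$ and $m_0$ constant and $m$ periodic. Completing the square gives
\begin{equation}\label{eq:chi}
\chi=\left(G^{1/2}\bar q+G^{-1/2}\int_0^{\theta_k}m(\tau)\,d\tau,\ \ \int_0^{\theta_k}\sqrt{m_0-m^\top(\tau)G^{-1}m(\tau)}\;d\tau\right).
\end{equation}
The last integrand is positive and periodic, so $\chi$ is a diffeomorphism. This proves (iv). Finally, (iv) gives all three properties, with $\Psi=(D\chi)^{-1}$.
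\end{proof}

The coupling in \eqref{eq:normal} is that of a pendulum on a cart, with $\vartheta$ in the role of the cart position. The next result shows which kinematic structures can be made flat, and what this requires.

\begin{corollary}\label{cor}
Consider revolute arms of the form \eqref{eq:M}, under Assumptions \ref{ass1} and \ref{ass2}.
\begin{itemize}
\item[\textbf{(i)}] A flat arm has $b_k<0$ at each of the joints $s+1,\dots,n$. In particular, a flat arm without counter-rotating rotors has at most two groups. At every configuration, the possible angular velocities of its last link then lie in a plane.
\item[\textbf{(ii)}] Every rotorless arm can be given a constant inertia matrix by attaching masses to its links and adding counter-rotating rotors at the joints $s+1,\dots,n$ only.
\end{itemize}
Hence the least number of counter-rotating rotors in a flat arm with prescribed axes is $n-s$.
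\end{corollary}

\begin{proof}
Item (i) follows from \textbf{R3} and $I_k>0$. For (ii), proceed from $k=n$ down to $k=2$. Suppose that $h_l$, $d_l$, and $E_l$ vanish identically for all $l>k$. Then the moments of $B_k$ up to order two are fixed in link $k$. Attach to link $k$ two rigid copies of the mass distribution of $B_k$, taken at any one configuration and rotated by $\pm2\pi/3$ about axis $k$. This cancels $h_k$, $d_k$, and $E_k$, and $I_k$ is constant. If $k>s$, mount on link $k-1$ a rotor with $\gamma_k\rho_k=-I_k$. Its mass affects only the bodies $B_j$ with $j<k$. At the end, \textbf{R1}--\textbf{R4} hold and every $\delta_k$ is zero, so $M$ is constant by \eqref{eq:form}.
\end{proof}

The construction in (ii) shows existence only. It does not minimize the added mass or account for collisions between links.

\begin{remark}\label{rem:bounded}
For general periodic matrices, boundedness cannot be dropped from \textbf{L3} in Lemma \ref{lem:flat}. Let $S$ be the planar rotation by $q_3$, and let $M=\diag\{S\diag\{1,2\}S^\top,1\}$. The fields $\partial_1$, $\partial_2$, and $\partial_3+q_1\partial_2-q_2\partial_1$ form a Killing frame. Yet $M$ is not flat, by Lemma \ref{lem:classic}(i), since $M_{11}$ is not constant. We do not know whether a serial arm can behave in this way.
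\end{remark}

\subsection{Arms with prismatic joints}

With prismatic joints, the configuration space is not compact. We do not list all flat arms in this case, but we show that the obstruction to orienting the tool persists.

\begin{proposition}\label{pro:slides}
Consider a rotorless serial arm with revolute and prismatic joints, under Assumption \ref{ass1}. Suppose that every slide preceding the first revolute joint is parallel or perpendicular to the axis of that joint. If the arm satisfies \textbf{L1}, then every slide has a fixed direction in space, and the directions of the revolute axes are coplanar at every configuration.
\end{proposition}

\begin{proof}
The map $q\mapsto\mathbf x(q)$, which assigns to each particle its position, is an isometric immersion of $M$ into $L^2(dm;\R^3)$. Along a curve of finite length, the centers of mass of the links stay bounded, and so do the prismatic coordinates. Since $M$ is periodic in the other coordinates, it is complete on $\R^n$. Its curvature vanishes by analyticity, so $(\R^n,M)$ is isometric to Euclidean space.

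\emph{Step 1: the slides have fixed directions.} The argument is that of the cylinder theorem \cite{HAR}. Fix a configuration, and let $T$ be the velocity field produced there by one slide, normalized in $L^2$. The function $\varphi(q):=\langle\mathbf x(q),T\rangle$ is $1$-Lipschitz. It grows at unit rate along the complete curve obtained by moving only that slide, so this curve is a Euclidean line. In Euclidean coordinates $\chi$, and after adding a constant, we have $\varphi(\tau w)=\tau$ for some unit vector $w$ and all $\tau\in\R$. Hence
\[
\tau-|\chi-\tau w|\leq\varphi(\chi)\leq-\tau+|\chi+\tau w| .
\]
Letting $\tau\to\infty$ gives $\varphi(\chi)=\chi\cdot w$. The gradient of $\varphi$ thus has unit length everywhere, so $T$ is a possible velocity field at every configuration. It leaves the links before the slide at rest and translates the next link, so the direction of the slide is constant. In particular, every revolute joint that precedes a slide is parallel to it.

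\emph{Step 2: elimination of the slides.} If there is no revolute joint, we are done. Otherwise, lock the slides at zero. This gives a revolute arm, whose joints we number from 1 and whose metric we call $g$. Call $z_1$ vertical, and set $c:=\int_{B_1}(x-o_1)\,dm$. Let $\ell$ be the vector of prismatic coordinates, $Z$ the matrix whose columns are the slide directions, and $G$ the constant inertia block of the slides.

The coupling between a slide of direction $t$ and the revolute joints is $t\cdot dc$. This is clear for a slide that precedes all revolute joints. A later slide is vertical by Step 1, and the revolute joints move the links before it horizontally, so the same formula holds. The metric of the whole arm is therefore
\[
g+2\,d\ell^\top Z^\top dc+d\ell^\top G\,d\ell=\big|d(\ell+G^{-1}Z^\top c)\big|_G^2+\big(g-dc^\top Q\,dc\big),\qquad Q:=ZG^{-1}Z^\top .
\]
This is a Riemannian product, so $g-dc^\top Q\,dc$ is a flat metric on the torus of revolute angles.

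Every slide is vertical or horizontal, and $G$ does not couple the two kinds. Hence $Q$ splits into a vertical and a horizontal block. Let $\lambda_1\geq\lambda_2\geq0$ be the eigenvalues of the horizontal block, and $t_1$ a horizontal unit eigenvector for $\lambda_1$. Every horizontal slide carries all of $B_1$. Thus $G\succeq m(B_1)Z^\top Z$ on these slides, where $m(\cdot)$ denotes mass, and so $\lambda_1\leq1/m(B_1)$.

\emph{Step 3: recovering the symmetry.} Put $f:=\sqrt{\lambda_1-\lambda_2}\;t_1\cdot c$ and
\[
g_*:=g-dc^\top Q\,dc+df^2 .
\]
This replaces $\lambda_1$ by $\lambda_2$ in $Q$, so $\partial_1$ is a Killing field of $g_*$. Let $f_\phi$ be $f$ with $q_1$ shifted by $\phi$. For every $\phi$, the metric $g_*-df_\phi^2$ is Riemannian and flat, and $g_*$ is the metric of the graph of $f_\phi$ over it. By the Gauss equation, the sectional curvature of $g_*$ on a plane $\Sigma$ equals
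\[
\frac{\det\big(\Hess f_\phi|_\Sigma\big)}{1-|df_\phi|^2}\qquad\text{for every }\phi,
\]
where everything is computed with $g_*$ and the denominator is positive. If this curvature were positive, $\Hess f_\phi|_\Sigma$ would be definite for all $\phi$. This is impossible by continuity, since $f_\pi=-f_0$. Hence $g_*$ has nonpositive curvature. By Lemma \ref{lem:classic}(i), the form
\[
g_*(\partial_1,\cdot)=\xi-\lambda_2\,z_1\cdot(c\times dc)
\]
is closed.

\emph{Step 4: averaging.} By Lemma \ref{lem:id}, $z_1\cdot(W_{jk}-2\lambda_2\,\partial_jc\times\partial_kc)\equiv0$ for $j<k$. We have $\partial_kc=z_k\times h_k$, and $\partial_jc-z_j\times h_k$ does not depend on $q_k$. Moreover, $(z_j\times h_k)\times(z_k\times h_k)=(\nu_{jk}\cdot h_k)h_k$, whose mean over $q_k$ is $\frac12|h_k|^2\nu_{jk}$. Averaging over $q_k$ gives
\[
\big(I_k-\lambda_2|h_k|^2\big)\;z_1\cdot(z_j\times z_k)\equiv0 .
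\]
The Cauchy--Schwarz inequality and Assumption \ref{ass1} give $|h_k|^2<m(B_k)I_k$, so the first factor is positive. Thus $z_1\cdot(z_j\times z_k)\equiv0$ for all $j<k$, and the directions are coplanar.
\end{proof}

\section{Application to common architectures}\label{sec:app}

\subsection{Examples}

The number $n-s$ in Corollary \ref{cor} can be read from a drawing of the arm. Table \ref{tab} lists it for some standard revolute structures. The last row is the usual layout of human-like arms, the kind of robot used in \cite{VBS}. Without counter-rotation, no choice of counterweights removes the gyroscopic force from the full model of such an arm. By Proposition \ref{pro:slides}, a rotorless Stanford arm is never flat either, and neither is a rotorless Cartesian gantry with a three-axis wrist whose first axis is parallel to one of the slides.

\begin{table}[h]
\centering
\caption{Least number of counter-rotating rotors in a flat design}\label{tab}
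\begin{tabular}{|l|c|c|}\hline
Structure & Sizes of the groups & $n-s$\\\hline
Planar arm & $n$ & 0\\
Three-joint elbow arm & $1,2$ & 0\\
Three-axis shoulder or wrist & $1,1,1$ & 1\\
Six joints, axes 2, 3, and 4 parallel & $1,3,1,1$ & 2\\
Six joints, axes 2 and 3 parallel & $1,2,1,1,1$ & 3\\
Seven joints, no consecutive axes parallel & $1,1,1,1,1,1,1$ & 5\\\hline
\end{tabular}
\end{table}

As an illustration, consider a shoulder with three concurrent axes, each perpendicular to the previous one. Here $r=1$, $s=2$, $\kappa=3$, and $a=\cos\alpha=0$. The rules reduce to
\[
E_2\equiv0,\qquad E_3\equiv0,\qquad d_3\equiv0,\qquad I_3+b_3=0 .
\]
They impose no condition on $h_2$, $h_3$, or $d_2$. Counterweights can enforce the first three equations. For a suitable origin of $q_2$, \eqref{eq:entries} then gives $M_{13}=R_{13}+(I_3+b_3)\cos q_2$, and no coordinates make the inertia constant unless $I_3+b_3=0$. A rotor with $\gamma_3\rho_3=-I_3$ achieves this, at the price of raising $M_{33}$ from $I_3$ to $(1+|\gamma_3|)I_3$.

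\subsection{Saturated tracking without velocity measurements}

For the arms of Proposition \ref{pro:main}, the controller of \cite{VBS} can be applied in the coordinates $\chi$, where its analysis is standard. Assume that $\partial V/\partial q$, $\dot q_d$, and $\ddot q_d$ are bounded. Set $\chi_d:=\chi(q_d)$, $\tilde\chi:=\chi(q)-\chi_d$, and $\zeta:=\tilde\chi+x_c$, and take
\[
u=\frac{\partial V}{\partial q}+D\chi^\top(q)\big[\ddot\chi_d-\sigma(\zeta)\big],\qquad \dot x_c=-R_c\big[\sigma(\zeta)+K_cx_c\big],
\]
where $\sigma_i(\zeta)=\bar\sigma_i\tanh(\beta_i\zeta_i)$, the constants $\bar\sigma_i,\beta_i$ are positive, and $R_c,K_c$ are symmetric positive definite. This input is bounded and uses only positions. The error obeys $\ddot{\tilde\chi}=-\sigma(\zeta)$, so the closed loop is autonomous. The function
\[
\tfrac12|\dot{\tilde\chi}|^2+\sum_i\frac{\bar\sigma_i}{\beta_i}\ln\cosh(\beta_i\zeta_i)+\tfrac12x_c^\top K_cx_c
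\]
is positive definite and proper, and its derivative is $-\dot x_c^\top R_c^{-1}\dot x_c$. If $\dot x_c$ vanishes along a solution, then $\zeta$ and $\tilde\chi$ are constant, so $\sigma(\zeta)=0$, $x_c=0$, and $\tilde\chi=0$. LaSalle's principle gives global asymptotic stability of the origin for all such gains.

\section{Concluding remarks and future work}\label{sec:conc}

We have classified the flat serial arms with revolute joints, distinct consecutive axes, and rotors parallel to those axes. Their kinetic energy differs from a constant quadratic form by at most one cart--pendulum term. Every joint after the second group of parallel axes needs a counter-rotating rotor, and such rotors, together with counterweights, always suffice. For arms made of rigid links alone, the answer to Koditschek's question is therefore restrictive: no flat revolute arm can orient its tool freely.

Three questions remain open. The first is whether a revolute arm that is not flat can admit an unbounded linearizing change of momenta, as in Remark \ref{rem:bounded}. The second is to list all flat arms with prismatic joints, including oblique slides at the base. The third is to treat closed kinematic chains, which in general lack the symmetry of the first joint on which our argument rests.

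\end{document}
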